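# A Short Proof of the Optimal Power Allocation for Wireless Federated Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated Langevin Monte Carlo (WFLMC), receiver noise both drives a Bayesian sampler and hides the data of the devices. Liu and Simeone determined the power gains that minimize their bound on the sampling error, and found three regimes, governed by the sampler, the transmit power and the privacy budget. Their proof solves the Karush–Kuhn–Tucker (KKT) system of a convex program. This paper proves the full theorem by subtracting the cost of the claimed solution from that of an arbitrary competitor. Two elementary observations determine the sign of the difference, and give optimality and uniqueness together. The argument needs no derivatives, convexity, duality theorem or induction. We also give a formula for the parameter that the original theorem finds by bisection.

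## I. Introduction

Federated learning (FL) over an analog wireless uplink delivers to the server a noisy sum of local gradients. Langevin Monte Carlo (LMC) can put this noise to use, since it samples from a posterior distribution by perturbing gradient steps with Gaussian vectors. The same noise provides differential privacy (DP). The WFLMC protocol of Liu and Simeone [1] balances these two uses through one power gain per round. Its main result, [1, Theorem 1], identifies the best gains when the channels are constant and one sample is retained. This paper gives a short, self-contained proof of that result.

### A. Related Work

*1) Power control for private FL:* For $S$ rounds, the proof in [1, Appendix D] introduces $2S+1$ multipliers and extracts the solution from seven groups of KKT conditions. It follows the treatment of frequentist learning in [2]. An allocation of the same form appears in recent work on zeroth-order fine-tuning [3].

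*2) Allocation under upper bounds:* After squaring the gains, the problem becomes Neyman's allocation problem for stratified sampling [4] with upper bounds on the sample sizes. Its solution is known [5], [6]. The shortest earlier proof that we know is that of Wesołowski, Wieczorkowski and Wójciak [6, Theorem 1.1]. It appeals to convex optimization for existence and uniqueness, and then exhibits multipliers that satisfy the KKT conditions. Wang et al. [7] avoid these conditions by solving the uncapped problem, proving that a coordinate which exceeds its cap can be fixed at the cap, and recursing on the other coordinates.

*3) Direct comparison arguments:* Comparing a candidate with a competitor according to the sign of their difference is the idea behind the Neyman–Pearson lemma [8]. Kadane [9] applies a version of that lemma to integer sample allocation, and Wright [10] gives an elementary derivation of Kadane's plan. Everett [11] observed that pricing a resource can certify optimality without differentiability or convexity.

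### B. Contributions and Organization

This paper makes two contributions.

- **A direct proof of the three-regime theorem:** A three-line comparison, Lemma 1, replaces the KKT analysis of [1], [6] and the recursion of [7]. It does not require knowing that a minimizer exists, or which rounds reach their cap. The only analytic fact used in the proof of the theorem is the intermediate value property of a piecewise linear function.

- **An explicit parameter:** We express the parameter $\lambda$ of the DP-limited regime through a maximum of $S$ ratios. This supplements the theorem and is not needed to prove it.

The allocation rule and the general idea of sign comparison both belong to the works above. Lemma 1 follows the pattern of [8], and its constant $t^{-2}$ can be read as a price in the sense of [11]. The simplification comes from applying this pattern to the exact difference $1/a-1/b=(b-a)/(ab)$. No passage from local to global optimality is then needed.

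**Organization:** Section II recalls the model, and Section III states and proves the theorem. Section IV works out an example, and Section V concludes. The formula for $\lambda$ is proved in the Appendix.

## II. System Model

### A. Learning and Communication Model

A server and $K$ devices run $S=S_b+1$ rounds of LMC with learning rate $\eta$, and keep only the last sample. The channels $h_k$ and the scheduling threshold $g>0$ do not change over the rounds. The active devices form the set $\mathcal K_a=\{k:|h_k|\ge g\}$, of size $K_a\ge1$. We write
$$
h=\min_{k\in\mathcal K_a}|h_k|>0 .
$$
In round $s$, each active device $k$ multiplies its local gradient by $\alpha^{[s]}/h_k$ and transmits the result with power at most $P>0$. The gains $\alpha^{[s]}>0$ are the design variables. The server observes the superposition in Gaussian noise of variance $N_0>0$ per coordinate.

### B. Assumptions on the Log-Likelihood

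As in [1, Assumptions 1–3], the negative log-posterior is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$, and the transmitted local gradients have norm at most $\ell>0$. For $0<\eta\le2/L$, define
$$
\gamma=\max\{1-\eta\mu,\ \eta L-1\}\in[0,1],\qquad \rho=\frac{1+\gamma}{2}\in\Big[\frac12,1\Big].
$$

### C. Performance Metrics

Round $s$ incurs the privacy cost $2(\alpha^{[s]}\ell)^2/N_0$. The total cost may not exceed a budget $\mathcal R=\mathcal R_{\sf dp}(\epsilon,\delta)>0$, which is fixed by the required $(\epsilon,\delta)$-DP level.

The channel contributes noise of variance $\eta^2N_0K^2/(\alpha^{[s]}K_a)^2$ to the update, whereas LMC calls for variance $2\eta$. The gains enter the Wasserstein bound of [1] only through the excess of the first quantity over the second, with weight proportional to $\rho^{-2s}$.

These interpretations motivate the optimization problem below. The theorem concerns that explicit problem, and its proof uses no result of [1].

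## III. Optimal Power Allocation

The problem solved in [1, Theorem 1] is
$$
\min_{\alpha^{[1]},\dots,\alpha^{[S]}>0}\ \sum_{s=1}^S\rho^{-2s}\max\bigg\{0,\ \frac{\eta^2N_0K^2}{(\alpha^{[s]}K_a)^2}-2\eta\bigg\} \tag{1a}
$$
subject to
$$
\text{(DP)}\qquad \sum_{s=1}^S\frac{2(\alpha^{[s]}\ell)^2}{N_0}\le\mathcal R, \tag{1b}
$$
$$
\text{(Power)}\qquad \frac{(\alpha^{[s]}\ell)^2}{|h_k|^2}\le P\quad\text{for all }k\in\mathcal K_a\text{ and all }s, \tag{1c}
$$
$$
\text{(LMC noise)}\qquad \alpha^{[s]}\le\frac K{K_a}\sqrt{\frac{\eta N_0}2}\quad\text{for all }s. \tag{1d}
$$
Constraint (1d) does not affect the optimal value: lowering a larger gain to this level keeps its term in (1a) at zero and preserves (1b)–(1c).

To shorten the notation, put $a_s=(\alpha^{[s]})^2$ and
$$
u_s=\rho^{-s}\frac{\eta K\sqrt{N_0}}{K_a},\qquad B=\frac{N_0\mathcal R}{2\ell^2},
$$
$$
M_{\sf P}=\frac{Ph^2}{\ell^2},\qquad M_{\sf L}=\frac{\eta N_0K^2}{2K_a^2},\qquad M=\min\{M_{\sf P},M_{\sf L}\}.
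$$
Under (1d), each maximum in (1a) equals its second argument. After dropping the constant $-2\eta\sum_s\rho^{-2s}$, problem (1) reads
$$
\min_{\mathbf a\in(0,M]^S}\ J(\mathbf a)=\sum_{s=1}^S\frac{u_s^2}{a_s}\qquad\text{subject to}\qquad\sum_{s=1}^Sa_s\le B. \tag{2}
$$

### A. Capped Proportional Allocation is Optimal

The following lemma contains the whole optimality argument.

**Lemma 1** (Direct Comparison). Let $t>0$ and $b_s=\min\{tu_s,M\}$. If $\mathbf a\in(0,M]^S$ differs from $\mathbf b$ and $\sum_sa_s\le\sum_sb_s$, then $J(\mathbf a)>J(\mathbf b)$.

*Proof:* If $a_s<b_s$, then $a_sb_s<(tu_s)^2$, because $b_s\le tu_s$. If $a_s>b_s$, then $b_s<M$, so $b_s=tu_s$ and $a_sb_s>(tu_s)^2$. In either case, multiplying $b_s-a_s$ by $(tu_s)^2/(a_sb_s)$ strictly increases it. Since $\mathbf a\ne\mathbf b$,
$$
t^2\big[J(\mathbf a)-J(\mathbf b)\big]=\sum_{s=1}^S\frac{(tu_s)^2}{a_sb_s}\,(b_s-a_s)\ >\ \sum_{s=1}^S(b_s-a_s)\ \ge\ 0.\qquad\Box \tag{3}
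$$

### B. Optimization of Power Gain Parameters: The Three Regimes

We now obtain [1, Theorem 1], with uniqueness made explicit.

**Theorem 1.** In the setting of Section II, problem (1) has exactly one optimal solution. For $s=1,\dots,S$, it takes the following form.

1) *LMC-limited regime:* When
$$
\eta\le\frac{K_a^2}{\ell^2K^2}\min\Big\{\frac{\mathcal R}S,\ \frac{2Ph^2}{N_0}\Big\}, \tag{4}
$$
the gains are $\alpha^{[s]}_{\sf opt}=\dfrac K{K_a}\sqrt{\dfrac{\eta N_0}2}$.

2) *Power-limited regime:* When
$$
P\le\frac{N_0}{2h^2}\min\Big\{\frac{\mathcal R}S,\ \frac{\ell^2K^2\eta}{K_a^2}\Big\}, \tag{5}
$$
the gains are $\alpha^{[s]}_{\sf opt}=\dfrac{\sqrt P\,h}{\ell}$.

3) *DP-limited regime:* When neither (4) nor (5) holds, the gains are
$$
\alpha^{[s]}_{\sf opt}=\min\Bigg\{\rho^{-s/2}\sqrt{\frac{\eta KN_0^{1/2}}{K_a\lambda^{1/2}}},\ \ \frac{\sqrt P\,h}\ell,\ \ \frac K{K_a}\sqrt{\frac{\eta N_0}2}\Bigg\}. \tag{6}
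$$
Here $\lambda$ is the unique positive number for which $\sum_s(\alpha^{[s]}_{\sf opt})^2=N_0\mathcal R/(2\ell^2)$, and bisection converges to it.

*Proof:* Multiplying (4) by $N_0K^2/(2K_a^2)$ and (5) by $h^2/\ell^2$ turns them into
$$
M_{\sf L}\le\min\{B/S,\ M_{\sf P}\}\qquad\text{and}\qquad M_{\sf P}\le\min\{B/S,\ M_{\sf L}\},
$$
respectively. Thus at least one of them holds exactly when $SM\le B$.

Suppose that $SM\le B$. The vector $(M,\dots,M)$ is feasible for (2), and lowering any coordinate increases $J$. Hence $\alpha^{[s]}_{\sf opt}=\sqrt M$. Since $M=M_{\sf L}$ under (4) and $M=M_{\sf P}$ under (5), parts 1 and 2 follow.

Suppose that $SM>B$. As $t$ grows from $0$, the function
$$
G(t)=\sum_{s=1}^S\min\{tu_s,M\}
$$
increases continuously and strictly from $0$ to $SM$, and then stays constant. So $G(t)=B$ has a unique root $t_*>0$. By Lemma 1, $a_s=\min\{t_*u_s,M\}$ is the unique solution of (2). Taking square roots and setting $\lambda=t_*^{-2}$ gives (6). Finally, $G(x^{-1/2})-B$ is positive for $0<x<\lambda$ and negative for $x>\lambda$, so bisection converges to $\lambda$. $\Box$

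Two observations follow from the proof.

- Privacy degrades the objective exactly when the budget $B$ cannot pay for $S$ rounds at the cap $M$. The first two regimes differ only in which constraint supplies the cap.

- The proof of Lemma 1 is unchanged if each round has its own cap $M_s$. This covers time-varying channels with a fixed active set. The solution is then $a_s=M_s$ if $\sum_sM_s\le B$. Otherwise it is $a_s=\min\{tu_s,M_s\}$, with $t$ chosen to exhaust the budget.

### C. Optimization of Power Gain Parameters: Removing the Bisection

Because the weights $u_s$ are nondecreasing, the root $t_*$ can be written down directly.

**Proposition 1** (Explicit Parameter). In the DP-limited regime,
$$
\lambda^{-1/2}=\max_{1\le j\le S}\ \frac{B-(S-j)M}{u_1+\dots+u_j}. \tag{7}
$$

*Proof:* See the Appendix.

The ratios in (7) are the ones examined in turn by the allocation algorithms of [5] and [6, Section 3].

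## IV. Numerical Example

Take $S=3$, $K_a=K$, $\mathcal R=2$, and $\mu=L=\eta=N_0=P=h=\ell=1$. Then $\rho=1/2$, $(u_1,u_2,u_3)=(2,4,8)$, $M=1/2$ and $B=1$. Since $SM>B$, the system is DP-limited.

- **Optimized allocation:** The ratios in (7) are $0$, $1/12$ and $1/14$, so $\lambda=144$. The squared gains are $(1/6,1/3,1/2)$, and the objective (1a) equals $32$.

- **Equal allocation:** The squared gains $(1/3,1/3,1/3)$ give the value $84$. For this competitor, (3) reads
$$
\frac{84-32}{144}=\frac12\cdot\Big(-\frac16\Big)+\frac83\cdot\frac16\ >\ -\frac16+\frac16=0 .
$$
Moving $1/6$ of the budget from the last round to the first costs more than it saves.

## V. Conclusions

The three-regime theorem for WFLMC follows from one direct comparison. Relative to the capped proportional allocation, budget removed from a round costs more than $t^{-2}$ per unit, while budget added to a round saves less than $t^{-2}$ per unit. This gives global optimality and uniqueness at once. The multi-sample min-max problem, which lies outside [1, Theorem 1] and is solved numerically there, is not treated here.

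## Appendix

### Proof of Proposition 1

Let $U_j=u_1+\dots+u_j$ and $U_0=0$. For $0\le j\le S$, bounding the first $j$ terms of $G(t)$ by $tu_s$ and the others by $M$ gives $G(t)\le tU_j+(S-j)M$.

Since $\rho\le1$, the weights $u_s$ are nondecreasing. Equality therefore holds when $j$ is the number of rounds with $tu_s<M$, and so
$$
G(t)=\min_{0\le j\le S}\big\{tU_j+(S-j)M\big\}.
$$
The term $j=0$ equals $SM>B$. Hence $G(t)\ge B$ holds exactly when $t$ is at least the right-hand side of (7). It also holds exactly when $t\ge t_*=\lambda^{-1/2}$, which proves (7). $\Box$

## References

[1] D. Liu and O. Simeone, "Wireless federated Langevin Monte Carlo: Repurposing channel noise for Bayesian sampling and privacy," arXiv:2108.07644, 2021.

[2] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, vol. 39, pp. 170–185, 2021.

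[3] Z. Cai, Y. Zheng, H. Chen, D. Liu, B. Wang, and G. Zhu, "Three birds, one stone: Solving the communication-memory-privacy trilemma in LLM fine-tuning over wireless networks with zeroth-order optimization," arXiv:2604.12401, 2026.

[4] J. Neyman, "On the two different aspects of the representative method: The method of stratified sampling and the method of purposive selection," *J. Roy. Statist. Soc.*, vol. 97, pp. 558–625, 1934.

[5] H. Stenger and S. Gabler, "Combining random sampling and census strategies: Justification of inclusion probabilities equal to 1," *Metrika*, vol. 61, pp. 137–156, 2005.

[6] J. Wesołowski, R. Wieczorkowski, and W. Wójciak, "Optimality of the recursive Neyman allocation," arXiv:2105.14486, 2021.

[7] H. Wang, S. Sievert, Z. Charles, S. Liu, S. Wright, and D. Papailiopoulos, "ATOMO: Communication-efficient learning via atomic sparsification," arXiv:1806.04090, 2018.

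[8] J. Neyman and E. S. Pearson, "On the problem of the most efficient tests of statistical hypotheses," *Phil. Trans. Roy. Soc. London A*, vol. 231, pp. 289–337, 1933.

[9] J. B. Kadane, "Optimal dynamic sample allocation among strata," *J. Official Statist.*, vol. 21, no. 4, pp. 531–541, 2005.

[10] T. Wright, "Direct proof of exact sample allocation optimality with cost constraints," U.S. Census Bureau, Research Report Series (Statistics #2019-03), 2019.

[11] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Oper. Res.*, vol. 11, no. 3, pp. 399–417, 1963.
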